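# Optimal aggregation of surrogate models for quantile estimation in a simulation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a quantile of $m(X)$ from $n$ evaluations of a costly function $m$ at sequentially chosen points, with the help of $M$ surrogates of unknown accuracy. We assume that $m(X)$ has a density bounded away from zero and infinity near the quantile, that the error $\Delta$ of the best surrogate tends to zero, that $\log M=o(n)$, and that sufficiently many copies of $X$ can be generated. We construct estimates with error of order $\Delta/\sqrt n+\psi$ in probability. Here $\psi=2^{-\sqrt n}$ if $\limsup M/n<1$, and $\psi=n^{-1}\sqrt{\log M/\log(n/\log M)}$ if $\liminf M/n>1$. For polynomially many surrogates this improves the bound $\Delta+(\log n)/n$ of Kohler and Krzyżak to $\Delta/\sqrt n+1/n$. Lower bounds show that the first term and the second remainder are minimax optimal, and that the first remainder is optimal up to the constant in the exponent. We also determine the minimax rate when $m$ is observed only at an i.i.d. sample of $X$.

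*AMS classification:* Primary 62G05; secondary 62G20, 65C05.

*Key words and phrases:* Adaptation, aggregation, minimax rate, quantile estimation, surrogate models.

## 1 Introduction

Let the $\mathbb R^d$-valued random variable $X$ be the input of a simulation model with outcome $m(X)$, where $m:\mathbb R^d\to\mathbb R$ is measurable. For fixed $\alpha\in(0,1)$ we want to estimate

$$q=\min\{y:G(y)\ge\alpha\},\qquad G(y)=\mathbf P\{m(X)\le y\}.$$

Running the model is expensive, whereas generating copies of $X$ is cheap. Estimates are therefore compared by the number $n$ of evaluations of $m$. If $m(X)$ has a positive continuous density at $q$, the empirical quantile has an error of order $n^{-1/2}$.

A surrogate, that is, a cheap approximation of $m$, can reduce this error. It may serve as a control variate (Hesterberg and Nelson (1998)), define strata (Cannamela, Garnier and Iooss (2008)), or replace $m$ (Enss et al. (2016)). Kohler, Krzyżak, Tent and Walk (2018) and Kohler and Tent (2020) gain a further factor of about $n^{-1/2}$ by sampling where the surrogate is close to its quantile. Their estimates use one surrogate and an a priori bound on its error. For Lipschitz functions, optimal deterministic methods are given by Gu and Rey (2024).

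In practice there is often a list $m_{n,p}$ $(p\in\mathcal P_n)$ of $M_n=|\mathcal P_n|$ surrogates whose errors are unknown. Kohler and Krzyżak (2018) select the one with the smallest maximal error on a random sample in a set $K_n$, and compute its quantile from $N_n$ further copies of $X$. Suppose that $M_n$ grows at most polynomially, that the density condition above holds, and that the terms below tend to zero. Their Theorem 2 then bounds the error by

$$O_{\mathbf P}\left(\frac1{\sqrt{N_n}}+\min_{p\in\mathcal P_n}\|m_{n,p}-m\|_{\infty,K_n}+\mathbf P_X(K_n^c)+\frac{\log n}{n}\right).\tag{1}$$

They ask whether adaptive estimates can converge faster than $1/n$ (their Remark 4). Several predictors are also combined in prediction-powered inference, see Cowen-Breen et al. (2026) and Brawand et al. (2026), where the aim is to minimize the variance under cost constraints.

In this paper we determine the optimal form of (1), in the spirit of the optimal rates of aggregation of Tsybakov (2003). For a probability measure $\nu$ put

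$$\Delta_\nu(f,h)=\min\{\epsilon\ge0:\nu(|f-h|>\epsilon)\le\epsilon^2\},\qquad \Delta_n=\min_{p\in\mathcal P_n}\Delta_{\mathbf P_X}(m_{n,p},m).$$

For every measurable set $K_n$,

$$\Delta_n\le\min_{p\in\mathcal P_n}\|m_{n,p}-m\|_{\infty,K_n}+\sqrt{\mathbf P_X(K_n^c)}.\tag{2}$$

Assume that the density of $m(X)$ is bounded away from zero and infinity near $q$, that $\Delta_n\to0$ and that $N_n\to\infty$. We construct estimates which choose their evaluation points sequentially and have error

$$O_{\mathbf P}\left(\frac1{\sqrt{N_n}}+\frac{\Delta_n}{\sqrt n}+\psi_n\right),$$

with the following remainder, where $H_n=\log\max\{M_n,n\}$.

| Size of the list | $\psi_n$ |
|---|---|
| $\limsup M_n/n<1$ | $2^{-\sqrt n}$ |
| $M_n\le n^r$ for some $r>0$ | $1/n$ |
| $\log M_n=o(n)$ | $n^{-1}\sqrt{H_n/\log(n/H_n)}$ |

The estimates require no set $K_n$, no error bound and no smoothness of $m$. The term $\Delta_n/\sqrt n$ is minimax optimal. The last two remainders are optimal if $\liminf M_n/n>1$, and the first is optimal up to the constant in the exponent. So the price of adaptation jumps when the number of surrogates passes the number of evaluations. For the i.i.d. design used in (1) we also find the optimal remainder, which is $\sqrt{\log M_n}/n$.

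Throughout, $Z_n=O_{\mathbf P}(r_n)$ means $\lim_{c\to\infty}\limsup_n\mathbf P\{Z_n>c\,r_n\}=0$. We write $\nu(f\le y)$ for $\nu(\{x:f(x)\le y\})$, $\nu(\cdot\mid A)$ for $\nu$ conditioned on $A$, and $\|f\|_{\infty,K}=\sup_{x\in K}|f(x)|$. All functions are measurable, ties are broken by a fixed rule, and $n$ is sufficiently large.

Section 2 contains the estimates and the results, and Section 3 the proofs.

## 2 Main results

### 2.1 Adaptive construction of a surrogate model

Let $X,X_1,X_2,\dots$ be independent and identically distributed. The surrogates are fixed functions. Let $\mu$ be the empirical distribution of $X_{n+1},\dots,X_{n+N_n}$. Computations involving only $\mu$ and the surrogates cost no evaluation of $m$. We use one of two procedures.

**The tournament** (for $M_n<n$). Put $\kappa_n=(1-M_n/n)/2$. Every parameter starts with score $0$ and is *active* as long as its score is nonnegative. Repeat the following *duel*.

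1. Find active $p,p'$ maximizing $\eta=\Delta_\mu(m_{n,p},m_{n,p'})$. If $\eta=0$, stop and let $m_n$ be any active surrogate.
2. Draw $Z$ from $\mu(\cdot\mid|m_{n,p}-m_{n,p'}|\ge\eta)$ and evaluate $m(Z)$.
3. The parameter whose surrogate is closer to $m$ at $Z$ gains $\kappa_n$. The other loses $1$.

**Weighted medians** (for $\log M_n=o(n)$). Put $\kappa_n=1/3$ and

$$\Lambda_n=\log(n/H_n),\qquad D_n=H_n/\Lambda_n.$$

Then $\Lambda_n\to\infty$ and $1\le D_n=o(n)$. For a scale $\epsilon\in(0,1]$ let

$$\lambda=1+\tfrac12\log(1/\epsilon),\qquad T=\lceil H_n/(\lambda\epsilon^2)\rceil.$$

Start with the uniform probability vector $w$ on $\mathcal P_n$. For $i=1,\dots,T$ do the following.

1. Let $f_i(x)$ be the smallest median of $(m_{n,p}(x))_p$ under $w$. Put
$$R_i=\{x:w(\{p:|m_{n,p}(x)-f_i(x)|>2\epsilon\})>e^{-\lambda}\},\qquad\beta_i=\min\{1,\lambda\mu(R_i)\}.$$
2. Draw $Z_i$ from $\mu$ and, if $\beta_i>0$, draw $Z_i'$ from $\mu(\cdot\mid R_i)$. Evaluate $m$ at these points.
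3. With $\ell_p(x)=I_{\{|m_{n,p}(x)-m(x)|>\epsilon\}}$, multiply $w_p$ by $\exp(-\lambda\ell_p(Z_i)-\beta_i\ell_p(Z_i'))$ and normalize $w$.

The output at scale $\epsilon$ is $f_\tau$, where $\tau$ is independent and uniform on $\{1,\dots,T\}$.

Run this for all scales $\epsilon_j=7\cdot2^j\sqrt{D_n/n}\le1$ $(j\ge0)$ and call the outputs $h_j$. Let $\hat\mu$ be the empirical distribution of $\lfloor n/3\rfloor$ new draws from $\mu$. Finally let $m_n$ be the function $h_j$ which minimizes $\epsilon_j+\Delta_{\hat\mu}(h_j,m)$.

**Theorem 1.** *Let $m$ and the surrogates be arbitrary. In both cases below, at most $(1-\kappa_n)n$ evaluations of $m$ are used.*

*(a) If $\limsup M_n/n<1$, the tournament satisfies $\Delta_\mu(m_n,m)=O_{\mathbf P}(\Delta_n)$.*

*(b) If $\log M_n=o(n)$, weighted medians satisfy $\Delta_\mu(m_n,m)=O_{\mathbf P}\big(\Delta_n+\sqrt{D_n/n}\big)$.*

**Remark 1.** Comparing the most distant pair first is an idea of Mahalanabis and Štefankovič (2008). Price and Zhou (2023) select among $M$ classifiers with $O(M\log M)$ labels drawn from pairwise disagreement sets. The scores, which resemble the accumulated budgets of Assadi and Wang (2020), bring the cost down to $M_n/(1-\kappa_n)$.

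The second procedure builds on the weighted majority method of Littlestone and Warmuth (1994) and, like Price and Zhou (2023), samples where the weighted experts disagree. In exact learning, a logarithmic saving through chosen queries appears in Hegedüs (1995).

### 2.2 A general result for surrogate quantile estimates

Write $f=m_n$ and let $t=\min\{y:\mu(f\le y)\ge\alpha\}$. Put $s=\lfloor\kappa_nn/4\rfloor$, $J=\lceil\sqrt n\rceil$ and $s'=\lfloor s/(J+1)\rfloor$.

First we estimate the error of $f$. Define the strata

$$S_0=\{|f-t|>\tfrac12\},\quad S_j=\{2^{-j-1}<|f-t|\le2^{-j}\}\ \ (0<j<J),\quad S_J=\{|f-t|\le2^{-J}\},$$

and ignore those of $\mu$-measure zero. Let $\hat\mu_1$ be the empirical distribution of $s$ draws from $\mu$. Let $\hat\mu_{2,j}$ be that of $s'$ draws from $\mu(\cdot\mid S_j)$, and let $\hat\mu_2=\sum_j\mu(S_j)\hat\mu_{2,j}$. Set

$$b=\max\{\Delta_{\hat\mu_1}(f,m),\Delta_{\hat\mu_2}(f,m)\},\qquad \mathcal I=[t-2b,t+2b],\qquad B=\{|f-t|\le3b\}.$$

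Note that $\mu(B)\ge\mu(f=t)>0$.

Next draw new points $Z_1,\dots,Z_s$ from $\mu(\cdot\mid B)$ and $Z_1',\dots,Z_s'$ from $\mu$, and put

$$\hat G(y)=\mu(f<t-3b)+\frac{\mu(B)}s\sum_{i=1}^sI_{\{m(Z_i)\le y\}}+\frac1s\sum_{i=1}^sI_{\{Z_i'\notin B\}}\left(I_{\{m(Z_i')\le y\}}-I_{\{f(Z_i')<t\}}\right).\tag{3}$$

The first two terms correspond to the importance sampling of Kohler and Tent (2020). The third is a defensive correction in the spirit of Hesterberg (1995). Our estimate is

$$\hat q_n=\inf\{y\in\mathcal I:\hat G(y)\ge\alpha\},$$

with $\hat q_n=t+2b$ if this set is empty. These steps take at most $4s\le\kappa_nn$ evaluations, so the total is at most $n$.

We make the following assumption.

**(A)** There are $c_1,c_2,c_3>0$ such that $m(X)$ has a density with values in $[c_1,c_2]$ on $[q-c_3,q+c_3]$.

It holds if the density is positive and continuous at $q$. In our upper bounds $m$ and $\mathbf P_X$ may depend on $n$, provided that $c_1,c_2,c_3$ do not. The bounds are uniform in this sense.

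**Theorem 2.** *Assume (A), $\Delta_n\to0$ and $N_n\to\infty$.*

*(a) If $\limsup M_n/n<1$ and $m_n$ comes from the tournament, then*

$$|\hat q_n-q|=O_{\mathbf P}\left(\frac1{\sqrt{N_n}}+\frac{\Delta_n}{\sqrt n}+2^{-\sqrt n}\right).$$

*(b) If $\log M_n=o(n)$ and $m_n$ comes from weighted medians, then*

$$|\hat q_n-q|=O_{\mathbf P}\left(\frac1{\sqrt{N_n}}+\frac{\Delta_n}{\sqrt n}+\frac{\sqrt{D_n}}{n}\right).$$

**Remark 2.** Under the assumptions of (1), Theorem 2(b) applies and $D_n=O(1)$. By (2) and $\sqrt{a/n}\le a+1/n$, the error is

$$O_{\mathbf P}\left(\frac1{\sqrt{N_n}}+\frac{\min_p\|m_{n,p}-m\|_{\infty,K_n}}{\sqrt n}+\mathbf P_X(K_n^c)+\frac1n\right)$$

for any choice of $K_n$, although $\hat q_n$ does not depend on $K_n$.

The bound (1) can also be improved without changing its design, in which $m$ is evaluated only at $X_1,\dots,X_n$. Here the appropriate distance is the Ky Fan metric

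$$\Delta'_\nu(f,h)=\min\{\epsilon\ge0:\nu(|f-h|>\epsilon)\le\epsilon\}.$$

Let $\Delta_n'=\min_p\Delta'_{\mathbf P_X}(m_{n,p},m)$, which is at most $\min_p\|m_{n,p}-m\|_{\infty,K_n}+\mathbf P_X(K_n^c)$.

Now let $s=\lfloor n/2\rfloor$ and let $\hat\nu$ be the empirical distribution of $X_1,\dots,X_s$. Let $f$ be the surrogate minimizing $\Delta'_{\hat\nu}(\cdot,m)$, and define $t$ from $f$ as before. Put

$$\tilde G(y)=\mu(f\le t)+\frac1s\sum_{i=s+1}^{2s}\left(I_{\{m(X_i)\le y\}}-I_{\{f(X_i)\le t\}}\right).$$

Let $\tilde q_n=\inf\{y:\tilde G(y)\ge\alpha\}$ if this is finite, and $\tilde q_n=t$ otherwise.

**Theorem 3.** *Assume (A), $\Delta_n'\to0$, $N_n\to\infty$ and $\log M_n=o(n)$. Then*

$$|\tilde q_n-q|=O_{\mathbf P}\left(\frac1{\sqrt{N_n}}+\sqrt{\frac{\Delta_n'}n}+\frac{\sqrt{\log(eM_n)}}n\right).$$

### 2.3 Lower bounds

Fix any distribution $\mathbf P_X$ without atoms. Let $\mathcal M$ be the set of all $m$ for which $m(X)$ has a density that lies in $[1/2,3/2]$ on $[0,1]$, vanishes elsewhere, and is continuous at $q$. These functions satisfy (A) with common constants. Put $e_n(m)=\min_p\|m_{n,p}-m\|_{\infty,\mathbb R^d}$, so that $e_n(m)\ge\max\{\Delta_n,\Delta_n'\}$.

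An *estimate* $\bar q_n$ is now any randomized procedure which knows $\mathbf P_X$ and the list, and evaluates $m$ at no more than $n$ sequentially chosen points. We call $r_n$ a *lower rate* under a condition on $m$ if there are $c>0$ and lists of size $M_n$ with the following property. For all large $n$ and every estimate, some $m\in\mathcal M$ satisfying the condition has

$$\mathbf P\{|\bar q_n-q|\ge c\,r_n\}\ge c.$$

**Theorem 4.** *Let $M_n\ge1$ and $0<\epsilon_n\to0$.*

*(a) The sequence $\epsilon_n/\sqrt n$ is a lower rate under $e_n(m)\le\epsilon_n$.*

*(b) If $\liminf M_n/n>1$ and $\log M_n=o(n)$, then $\sqrt{D_n}/n$ is a lower rate under $e_n(m)=0$.*

*(c) There is a list consisting of one surrogate such that, for all $a_n\to\infty$, all $c>0$ and all estimates,*

$$\liminf_{n\to\infty}\sup_{m\in\mathcal M}\mathbf P\left\{|\bar q_n-q|>c\left(\frac{e_n(m)}{\sqrt n}+e^{-a_n\sqrt n}\right)\right\}\ge\frac14.$$

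*(d) Consider only estimates which evaluate $m$ at $X_1,\dots,X_n$. If $\epsilon_n\ge3/n$, then $\sqrt{\epsilon_n/n}$ is a lower rate under $e_n(m)\le\epsilon_n$. If $M_n\ge2$ and $\log M_n=o(n)$, then $\sqrt{\log M_n}/n$ is a lower rate under $e_n(m)=0$.*

**Remark 3.** The term $N_n^{-1/2}$ can be made negligible without further evaluations of $m$. Hence, for $\liminf M_n/n>1$ and $\log M_n=o(n)$, the minimax rate under $e_n(m)\le\epsilon_n$ is $\epsilon_n/\sqrt n+\sqrt{D_n}/n$. It is attained without knowledge of $\epsilon_n$. We do not determine the optimal remainder when $M_n/n\to1$.

### 2.4 Application to parametric and spline surrogates

Theorem 2 covers continuous families of surrogates with no logarithmic loss.

**Corollary 1.** *Let $r,\gamma>0$ and $1\le k_n\le n^{1-\gamma}$. Let $m_\vartheta$ $(\vartheta\in[0,1]^{k_n})$ be functions with*

$$\|m_\vartheta-m_{\vartheta'}\|_{\infty,\mathbb R^d}\le n^r\max_j|\vartheta_j-\vartheta'_j|.$$

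*Assume (A) and $\bar\Delta_n=\inf_\vartheta\Delta_{\mathbf P_X}(m_\vartheta,m)\to0$. Apply the estimate of Theorem 2(b), with $N_n=n^2$, to the regular grid of mesh $1/\lceil n^{r+1}\rceil$. Then*

$$|\hat q_n-q|=O_{\mathbf P}\left(\frac{\bar\Delta_n}{\sqrt n}+\frac{\sqrt{k_n}}n\right).$$

**Proof.** We have $\Delta_n\le\bar\Delta_n+1/n$ and $H_n=O(k_n\log n)$. Hence $\Lambda_n\ge(\gamma/2)\log n$ and $D_n=O(k_n)$. □

**Remark 4.** Corollary 1 of Kohler and Krzyżak (2018) concerns a $(\sigma,C)$-smooth function $m$ with unknown $\sigma$, and an input $\|X\|$ with an exponential moment. It uses $\lceil\log\log n\rceil$ splines built from $\lceil n/2\rceil$ evaluations at fixed points. By its proof, the best spline has error $n^{-\sigma/d}$, up to a logarithmic factor, on a cube $K_n$ for which $\mathbf P_X(K_n^c)$ decays faster than every power of $n$.

Under the same assumptions, apply Theorem 2(a) with the remaining budget and $N_n\ge n^{\log n}$. By (2), this gives the rate $n^{-1/2-\sigma/d}$ up to the same factor, for every $\sigma>0$. This answers their question about rates faster than $1/n$.

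## 3 Proofs

### 3.1 Proof of Theorem 1

**Lemma 1.** *Let $\Delta=\Delta_\nu(f,h)$.*

*(i) We have $\Delta\le1$ and $\nu(|f-h|>\Delta)\le\Delta^2\le\nu(|f-h|\ge\Delta)$. The distance $\Delta_\nu$ satisfies the triangle inequality.*

*(ii) Let $\hat\nu$ be a random probability measure with $\mathbf E\hat\nu(A)=\nu(A)$ for all $A$. For $c\ge1$,*

$$\mathbf P\{\Delta_{\hat\nu}(f,h)>c\Delta\}\le c^{-2},\qquad\mathbf P\{\Delta'_{\hat\nu}(f,h)>c\Delta'_\nu(f,h)\}\le c^{-1}.$$

**Proof.** The function $\epsilon\mapsto\nu(|f-h|>\epsilon)$ is nonincreasing and right continuous, so the minimum exists. Letting $\epsilon\uparrow\Delta$ gives the last inequality in (i). The triangle inequality follows from $a^2+b^2\le(a+b)^2$.

The first event in (ii) implies $\hat\nu(|f-h|>c\Delta)>c^2\Delta^2$, and the left side has expectation at most $\Delta^2$. Markov's inequality gives the claim, also for $\Delta=0$. The second bound is proved in the same way. □

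**Lemma 2.** *Let $\hat\nu$ be the empirical distribution of $s$ independent draws from $\nu$, let $h$ be a function, and put*

$$\xi=\sup_{y\in\mathbb R}\big(\nu(h>y)-2\hat\nu(h>y)\big)\ge0.$$

*Then $\mathbf P\{\xi>z/s\}\le5e^{-z/2}$ for $z\ge0$. In particular $\mathbf E\xi\le10/s$.*

**Proof.** By the quantile transformation we may assume $s\hat\nu(h>y)=F(\nu(h>y))$, where $F(u)$ counts how many of $s$ independent uniform variables are less than $u$. Suppose $su-2F(u)>z$ for some $u\le1$, and let $i=F(u)$. Then $u_i=(z+2i)/s<u$, so $F(u_i)\le i$. For fixed $i$ with $u_i\le1$,

$$\mathbf P\{F(u_i)\le i\}\le e^i\,\mathbf Ee^{-F(u_i)}\le\exp\big(i-(1-e^{-1})(z+2i)\big)\le e^{-z/2-i/4}.$$

Sum over $i\ge0$. □

In the next two lemmas $\mu$ is fixed, and $p^*$ attains $\delta^*=\min_p\Delta_\mu(m_{n,p},m)$.

**Lemma 3.** *The tournament has at most $(1-\kappa_n)n$ duels. For $c\ge2$,*

$$\mathbf P\{\Delta_\mu(m_n,m)>(c+1)\delta^*\}\le\frac{2e}{\kappa_nc^2}.$$

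**Proof.** Write $\kappa=\kappa_n$. The winner of a duel stays active, so an active parameter always exists. No score falls below $-1$, and each duel lowers the sum of the scores by $1-\kappa$. The number of duels is therefore at most

$$\frac{M_n}{1-\kappa}=\frac{1-2\kappa}{1-\kappa}\,n\le(1-\kappa)n.$$

Call a duel *wide* if $\eta>c\delta^*$. Since $\eta$ never increases, the wide duels come first. If $p^*$ is still active after them, then all active surrogates are within distance $c\delta^*$ of $m_{n,p^*}$. In that case $\Delta_\mu(m_n,m)\le(c+1)\delta^*$.

If $p^*$ loses a wide duel, then $|m_{n,p^*}(Z)-m(Z)|\ge\eta/2>\delta^*$. By Lemma 1(i), this has conditional probability at most $(\delta^*/\eta)^2\le c^{-2}$. Let $W$ and $W'$ count the wins and losses of $p^*$ in wide duels so far. Since $e^{-\kappa}+\kappa/2\le1$, the process

$$e^{-\kappa W}(\kappa c^2/2)^{W'}$$

is a nonnegative supermartingale starting at $1$.

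We may assume $\kappa c^2\ge2e$. If $p^*$ becomes inactive in a wide duel, then $\kappa W<W'$ and $W'\ge1$. At that moment the process is at least $(\kappa c^2/(2e))^{W'}\ge\kappa c^2/(2e)$. The maximal inequality for nonnegative supermartingales gives the assertion. □

**Lemma 4.** *If $\delta^*\le\epsilon\le1$, the output at scale $\epsilon$ satisfies*

$$\mathbf P\{\Delta_\mu(f_\tau,m)>c\epsilon\}\le24/c\qquad(c\ge3).$$

**Proof.** Consider round $i$ with current weights $w$. Put

$$F_i=\{|f_i-m|>3\epsilon\},\qquad a(x)=\sum_pw_p\ell_p(x).$$

We use three observations.

- If $|f_i(x)-m(x)|>\epsilon$, then $a(x)\ge1/2$, because $f_i(x)$ is a median.
- On $R_i$ we have $a\ge e^{-\lambda}$. If $|f_i(x)-m(x)|>\epsilon$, this follows from the first observation. Otherwise $\ell_p(x)=1$ for all $p$ with $|m_{n,p}(x)-f_i(x)|>2\epsilon$.
- On $F_i\setminus R_i$ we have $a\ge1-e^{-\lambda}$. Indeed, there $\ell_p(x)=1$ for all $p$ with $|m_{n,p}(x)-f_i(x)|\le2\epsilon$.

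Let

$$\Gamma_i=-\log\sum_pw_p\exp\big(-\lambda\ell_p(Z_i)-\beta_i\ell_p(Z_i')\big)\ge0,$$

and let $\gamma_i$ be its conditional expectation given the earlier rounds. Dropping one of the two terms in the exponent can only decrease $\Gamma_i$.

If $Z_i\in F_i\setminus R_i$, then $\Gamma_i\ge-\log(2e^{-\lambda})\ge\lambda/4$. Hence

$$\gamma_i\ge\tfrac\lambda4\,\mu(F_i\setminus R_i).\tag{4}$$

Moreover,

$$\Gamma_i\ge-\log\big(1-a(Z_i')(1-e^{-\beta_i})\big)\ge\beta_i\,a(Z_i')/2.$$

If $\lambda\mu(R_i)\le1$, this gives $\gamma_i\ge\frac\lambda4\mu(F_i\cap R_i)$, and with (4) we get $\gamma_i\ge\frac\lambda8\mu(F_i)$. If $\lambda\mu(R_i)>1$, it gives $\gamma_i\ge e^{-\lambda}/2\ge\lambda\epsilon/8$, because $\lambda e^\lambda\le e^{2\lambda-1}=e/\epsilon$. In both cases

$$\gamma_i\ge\tfrac\lambda8\min\{\mu(F_i),\epsilon\}.\tag{5}$$

The weight of $p^*$ starts at $1/M_n$ and ends at most at $1$. Therefore

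$$\sum_{i=1}^T\Gamma_i\le\log M_n+\sum_{i=1}^T\big(\lambda\ell_{p^*}(Z_i)+\beta_i\ell_{p^*}(Z_i')\big).$$

We have $\mu(\ell_{p^*}=1)\le\epsilon^2$ and $\beta_i\le\lambda\mu(R_i)$. So the right side has expectation at most $H_n+2T\lambda\epsilon^2\le3T\lambda\epsilon^2$. By (5),

$$\mathbf E\min\{\mu(F_\tau),\epsilon\}\le24\epsilon^2.$$

Finally, $\Delta_\mu(f_\tau,m)>c\epsilon$ implies $\mu(F_\tau)>c^2\epsilon^2$ and $c\epsilon<1$. Thus it implies $\min\{\mu(F_\tau),\epsilon\}\ge c\epsilon^2$, and Markov's inequality completes the proof. □

**Proof of Theorem 1.** Lemma 1(ii), applied to the surrogate attaining $\Delta_n$, gives $\delta^*=O_{\mathbf P}(\Delta_n)$. Part (a) now follows from Lemma 3, since $\liminf\kappa_n>0$.

For (b) we first count evaluations. Let $\lambda_j$ be the value of $\lambda$ at scale $\epsilon_j$. Then $\lambda_{j+1}\ge\lambda_j/2$ and

$$\lambda_0=1-\tfrac12\log7+\tfrac14\log(n/D_n)\ge\Lambda_n/4.$$

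So $\lambda_j\epsilon_j^2\ge2^j\cdot49H_n/(4n)$. There are $O(\log n)$ scales, and together they use at most $16n/49+O(\log n)\le n/3$ evaluations. The final choice uses at most $n/3$ more.

Next we condition on $\mu$. If $\delta^*>1/2$, then $\Delta_\mu(m_n,m)\le2\delta^*$ trivially. Otherwise let $j^*$ be the first index with $\epsilon_{j^*}\ge\delta^*$. It exists, and $\epsilon_{j^*}\le\epsilon_0+2\delta^*$. Put $b_j=\Delta_{\hat\mu}(h_j,m)$. By Lemma 4 and Lemma 1(ii), $b_{j^*}=O_{\mathbf P}(\epsilon_{j^*})$, uniformly in $\mu$.

Let $\xi_j$ be the variable of Lemma 2 for $|h_j-m|$ and $\hat\mu$. Since $\lfloor n/3\rfloor\epsilon_j^2\ge4^j$,

$$\mathbf P\{\xi_j>c^2\epsilon_j^2\text{ for some }j\}\le5\sum_{j\ge0}\exp(-c^24^j/2),$$

which tends to zero as $c\to\infty$. Outside this event, for $c\ge2$ and all $j$,

$$\mu(|h_j-m|>b_j)\le2b_j^2+c^2\epsilon_j^2\le c^2(\epsilon_j+b_j)^2.$$

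Hence $\Delta_\mu(h_j,m)\le c(\epsilon_j+b_j)$ for all $j$. By the choice of $m_n$ we conclude $\Delta_\mu(m_n,m)\le c(\epsilon_{j^*}+b_{j^*})$. This proves (b). □

### 3.2 Proof of Theorem 2

Put $\rho=\sup_y|\mu(m\le y)-G(y)|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) states that $\mathbf P\{\rho>z\}\le2e^{-2N_nz^2}$ for $z>0$. Thus $\rho=O_{\mathbf P}(N_n^{-1/2})$. By (A), for $0\le z\le c_3$,

$$\mu(m\le q+z)\ge\alpha+c_1z-\rho,\qquad\mu(m\le q-z)\le\alpha-c_1z+\rho.\tag{6}$$

**Lemma 5.** *Assume (A). Let $f$ be any function and $t=\min\{y:\mu(f\le y)\ge\alpha\}$. Suppose that $a,v\ge0$ satisfy $v+\rho<c_1c_3$ and*

$$\mu(f\le t,\ m>t+a)\le v,\qquad\mu(f\ge t,\ m<t-a)\le v.$$

*Then $|t-q|\le a+(v+\rho)/c_1$.*

**Proof.** Since $\mu(f<t)\le\alpha\le\mu(f\le t)$, we have $\mu(m\le t+a)\ge\alpha-v$ and $\mu(m<t-a)\le\alpha+v$. For every $z$ with $(v+\rho)/c_1<z\le c_3$, comparison with (6) gives $q-z<t+a$ and $q+z\ge t-a$. □

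**Proof of Theorem 2.** Let $\delta=\Delta_\mu(f,m)$. By Theorem 1, $\delta=O_{\mathbf P}(\delta_n)$, where $\delta_n=\Delta_n$ in case (a) and $\delta_n=\Delta_n+\sqrt{D_n/n}$ in case (b). In both cases $\delta_n\to0$, and it suffices to show

$$|\hat q_n-q|=O_{\mathbf P}(r_n),\qquad r_n=N_n^{-1/2}+\delta_n/\sqrt n+2^{-\sqrt n}.$$

Note that $s$ is of order $n$ and $s'$ is of order $\sqrt n$.

*In the first step we bound $b$ and $\mu(B)$.* Given $\mu$ and $f$, both $\hat\mu_1$ and $\hat\mu_2$ are unbiased for $\mu$. So $b=O_{\mathbf P}(\delta_n)$ by Lemma 1(ii).

Lemma 5 with $a=\delta$ and $v=\delta^2$ shows that $t-q\to0$ in probability. Let $z\ge0$ be any random variable which tends to zero in probability. By (A), with probability tending to one,

$$\mu(|f-t|\le z)\le\delta^2+\mu(|m-t|\le z+\delta)\le\delta^2+2c_2(z+\delta)+2\rho.\tag{7}$$

In particular $\mu(B)=O_{\mathbf P}(\delta_n+N_n^{-1/2})$.

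*In the second step we show that the set*

$$V=\big\{|f-m|>\max\{b,|f-t|/3\}\big\}$$

*satisfies*

$$\mu(V)\le2b^2+\zeta\quad\text{for some }\zeta\ge0\text{ with }\zeta=O_{\mathbf P}(r_n).\tag{8}$$

Let $\xi_1$ and $\xi_{2,j}$ be the variables of Lemma 2 for the function $|f-m|$ and the measures $\hat\mu_1$ and $\hat\mu_{2,j}$. By the definition of $b$, we have $\hat\mu_i(|f-m|>b)\le b^2$ for $i=1,2$. For $i=1$ this yields

$$\mu(V)\le2b^2+\xi_1.$$

Let $U$ be the union of the strata which meet $\{|f-t|\le3\delta\}$. On $V\setminus U$ we have $|f-m|>\delta$, so $\mu(V\setminus U)\le\delta^2$. Put $\xi_2=\sum_{S_j\subseteq U}\mu(S_j)\xi_{2,j}$. Then

$$\mu(V\cap U)\le\sum_{S_j\subseteq U}\mu(S_j)\big(2\hat\mu_{2,j}(|f-m|>b)+\xi_{2,j}\big)\le2b^2+\xi_2.$$

Combining the two bounds on $\mu(V)$, we obtain the inequality in (8) with

$$\zeta=\min\{\xi_1,\delta^2\}+\xi_2\le\delta\sqrt{\xi_1}+\xi_2.$$

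By Lemma 2, $\delta\sqrt{\xi_1}=O_{\mathbf P}(\delta_n/\sqrt n)$. The set $U$ is determined by $\mu$ and $f$, so $\mathbf E\{\xi_2\mid\mu,f\}\le10\mu(U)/s'$. If $3\delta\le1/2$, then $U\subseteq\{|f-t|\le6\delta+2^{-J}\}$. Hence (7) gives

$$\mu(U)=O_{\mathbf P}(\delta_n+2^{-J}+N_n^{-1/2}).$$

Thus $\xi_2=O_{\mathbf P}(r_n)$, and (8) is proved.

*In the third step we show that the distance of $q$ from $\mathcal I$ is $O_{\mathbf P}(r_n)$.* The sets $\{f\le t,\ m>t+b\}$ and $\{f\ge t,\ m<t-b\}$ are contained in $V$. By Lemma 5 and (8), with probability tending to one,

$$|t-q|\le b+\frac{2b^2+\zeta+\rho}{c_1}\le2b+\frac{\zeta+\rho}{c_1}.$$

Here we used that $b\to0$ in probability.

*In the fourth step we bound the error of $\hat G$ on $\mathcal I$.* Let $\mathbf E^*$ denote conditional expectation given everything that precedes the draws in (3). Since $B^c\cap\{f<t\}=\{f<t-3b\}$, we have $\mathbf E^*\hat G(y)=\mu(m\le y)$.

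Let $y\in\mathcal I$, and suppose that a summand of the last sum in (3) is nonzero at a point $x$. Then $|f(x)-t|>3b$, and $y$ lies between $f(x)$ and $m(x)$. Consequently

$$|f(x)-m(x)|\ge|f(x)-t|-2b>\max\{b,|f(x)-t|/3\},$$

that is, $x\in V$. The summands are bounded by one in absolute value. So the mean absolute deviation of their average is at most $\min\{2\mu(V),\sqrt{\mu(V)/s}\}$. By (8), this is at most $2b/\sqrt s$ if $\zeta\le2b^2$, and at most $4\zeta$ otherwise.

The second term of (3) has standard deviation at most $\mu(B)/\sqrt s$. Therefore

$$\sup_{y\in\mathcal I}\mathbf E^*|\hat G(y)-\mu(m\le y)|\le\chi:=\frac{\mu(B)+2b}{\sqrt s}+4\zeta=O_{\mathbf P}(r_n).\tag{9}$$

*In the fifth step we conclude.* Given $\varepsilon>0$, choose $c$ such that for large $n$ the event

$$E=\big\{\max\{\operatorname{dist}(q,\mathcal I),\rho,\chi\}\le c\,r_n\big\}$$

has probability at least $1-\varepsilon$. This event is determined before the draws in (3). Let $z=c'r_n$ with $c'>\max\{c,c/c_1\}$. For large $n$ we have $z\le c_3$.

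On $E$ we have $q+z\ge\min\mathcal I$ and $q-z\le\max\mathcal I$, and $\hat G$ is nondecreasing. Hence on $E$:

- $\hat q_n>q+z$ implies $q+z\in\mathcal I$ and $\hat G(q+z)<\alpha$;
- $\hat q_n<q-z$ implies $q-z\in\mathcal I$ and $\hat G(q-z)\ge\alpha$.

By (6), in either case $|\hat G(y)-\mu(m\le y)|\ge(c_1c'-c)r_n$ at the corresponding point $y=q\pm z$. Markov's inequality and (9) yield

$$\mathbf P\{|\hat q_n-q|>c'r_n\}\le\varepsilon+\frac{2c}{c_1c'-c}.$$

Let $n\to\infty$, then $c'\to\infty$, and then $\varepsilon\to0$. □

### 3.3 Proof of Theorem 3

Put

$$\delta=\Delta'_{\mathbf P_X}(f,m),\qquad\delta_n=\Delta_n'+\frac{\log(eM_n)}n,\qquad r_n=N_n^{-1/2}+\sqrt{\delta_n/n}.$$

Then $1/n\le r_n\to0$. Let $\xi_p$ be the variable of Lemma 2 for $|m_{n,p}-m|$ and $\hat\nu$. The union bound gives $\max_p\xi_p=O_{\mathbf P}(\log(eM_n)/n)$. By the choice of $f$ and Lemma 1(ii),

$$\delta\le2\Delta'_{\hat\nu}(f,m)+\max_p\xi_p=O_{\mathbf P}(\delta_n).$$

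The function $f$ is independent of $\mu$, so $v=\mu(|f-m|>\delta)$ has conditional expectation at most $\delta$ given $f$. Lemma 5 with $a=\delta$ gives $|t-q|=O_{\mathbf P}(\delta_n+N_n^{-1/2})$.

Now condition on $f$ and $\mu$. The bias of $\tilde G(y)$ as an estimate of $G(y)$ is $\mu(f\le t)-\mathbf P_X(f\le t)$. Its absolute value is $O_{\mathbf P}(N_n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality for $f(X)$.

Let $z=c\,r_n$ and $y=q\pm z$. A summand of $\tilde G(y)$ vanishes unless $|f-m|>\delta$ or $|m-q|\le\delta+|t-q|+z$. With probability tending to one, the conditional variance of $\tilde G(y)$ is therefore at most

$$\frac{\delta+2c_2(\delta+|t-q|)}s+\frac{2c_2z}s.$$

The first term is $O_{\mathbf P}(r_n^2)$ and does not depend on $c$. The second is at most $6c_2c\,r_n^2$.

On the other hand, $G(q+z)-\alpha$ and $\alpha-G(q-z)$ are at least $c_1c\,r_n$ for large $n$. Chebyshev's inequality gives

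$$\lim_{c\to\infty}\liminf_{n\to\infty}\mathbf P\{\tilde G(q-z)<\alpha\le\tilde G(q+z)\}=1.$$

Since $\tilde G$ is nondecreasing, $|\tilde q_n-q|\le z$ on this event. □

### 3.4 Proof of Theorem 4

We hide independent bits in disjoint cells, a method which goes back to Bakhvalov (1959).

**Lemma 6.** *Let $S$ be binomial with parameters $R$ and $\theta\le1/2$. For every $z\in\mathbb R$,*

$$\mathbf P\{|S-z|\ge\sqrt{R\theta}/4\}\ge\min\{1,R\theta\}/15.$$

**Proof.** We may assume $R\theta>0$. Let $S'$ be an independent copy of $S$, and put $\sigma^2=\mathbf E(S-S')^2=2R\theta(1-\theta)\ge R\theta$. Then $\mathbf E(S-S')^4\le\sigma^2+3\sigma^4$. The Paley–Zygmund inequality gives

$$\mathbf P\{|S-S'|\ge\sigma/2\}\ge\frac9{16}\cdot\frac{\sigma^4}{\sigma^2+3\sigma^4}\ge\frac9{64}\min\{1,\sigma^2\}.$$

On this event $|S-z|$ or $|S'-z|$ is at least $\sigma/4$. Finally $9/128\ge1/15$. □

**Proof of Theorem 4.** All Borel probability measures without atoms on standard Borel spaces are isomorphic (Kechris (1995), Theorem 17.41). So there are functions $u,v:\mathbb R^d\to(0,1]$ for which $u(X)$ and $v(X)$ are independent and uniform.

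Let $\epsilon^*=\min\{\alpha,1-\alpha\}/2$. For $0<\epsilon\le\epsilon^*$ and $L\in\mathbb N$ define the cells

$$C_i(\epsilon,L)=\left\{\alpha-2\epsilon<u\le\alpha-\epsilon,\ \ \frac{i-1}{2L}<v\le\frac i{2L}\right\}\qquad(i=1,\dots,L).$$

Each has probability $\epsilon/(2L)$. For $\omega\in\{0,1\}^L$ with $|\omega|=\sum_i\omega_i$, put

$$m_\omega=u+3\epsilon\sum_{i=1}^L\omega_iI_{C_i(\epsilon,L)}.$$

The density of $m_\omega(X)$ equals $1-|\omega|/(2L)$ on $(\alpha-2\epsilon,\alpha-\epsilon]$, equals $1+|\omega|/(2L)$ on $(\alpha+\epsilon,\alpha+2\epsilon]$, and equals $1$ elsewhere in $[0,1]$. Hence $m_\omega\in\mathcal M$, $\|m_\omega-u\|_{\infty,\mathbb R^d}\le3\epsilon$, and the quantile is

$$q=\alpha+\frac{\epsilon|\omega|}{2L}.$$

Let the $\omega_i$ be independent Bernoulli variables with parameter $\theta\le1/2$. An evaluation reveals only the bit of the cell that it visits, if there is one. Condition on the observations and the internal randomization of an estimate, and let $R$ be the number of unvisited cells. Their bits are still independent Bernoulli variables with parameter $\theta$. By Lemma 6,

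$$|\bar q_n-q|\ge\frac{\epsilon\sqrt{R\theta}}{8L}\quad\text{with conditional probability at least }\frac{\min\{1,R\theta\}}{15}.\tag{10}$$

A lower bound for the probability averaged over $\omega$ holds for at least one $\omega$. Lists which are too short are filled up by repetition.

*(a)* Take the list $\{u\}$, $\epsilon=\epsilon_n/3$, $L=2n$ and $\theta=1/2$. Then $R\ge n$, and (10) gives the assertion.

*(b)* Choose $\kappa\in(0,1]$ such that $L=\lceil(1+\kappa)n\rceil<M_n$ for large $n$. Put $\epsilon=\epsilon^*$ and $k=\max\{1,\lfloor D_n/4\rfloor\}\ge D_n/8$. Take the list $\{m_\omega:|\omega|\le k\}$.

If $k=1$, the list has $L+1\le M_n$ members. Otherwise, since $L\le2n$, the logarithm of its size is at most

$$k\log\frac{eL}k\le\frac{D_n}4\log\frac{8en}{D_n}=\frac{D_n}4\log\big(8e\Lambda_ne^{\Lambda_n}\big)\le D_n\Lambda_n=\log M_n.$$

Let $a=\kappa/60$ and $\theta=ak/L$. Since $R\ge L-n\ge\kappa L/2$, we have $R\theta\ge a\kappa k/2$. By (10), the error is at least

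$$\frac{\epsilon^*\sqrt{a\kappa k/2}}{16n}$$

with probability at least $a\kappa/30=2a^2$. On the other hand,

$$\mathbf P\{|\omega|>k\}\le\frac{\mathbf E\{|\omega|(|\omega|-1)\}}{k(k+1)}\le a^2.$$

So for some member $m_\omega$ of the list, this error occurs with probability at least $a^2$.

*(c)* Take the list $\{u\}$, and put $L=\lceil\sqrt{n/a_n}\rceil$ and $J'=\lceil2\sqrt{na_n}\rceil$. The cells $C_i(2^{-j}\epsilon^*,L)$ with $1\le i\le L$ and $1\le j\le J'$ are disjoint, and there are at least $2n$ of them. For $m=u$, one of them, say $C=C_i(\epsilon,L)$, is therefore visited with probability at most $1/2$.

If $C$ is not visited, the estimate has the same value for $u$ and for $u+3\epsilon I_C$. The two quantiles differ by $\epsilon/(2L)$. So for one of the two functions the error is at least $\epsilon/(4L)$ with probability at least $1/4$. Both functions have $e_n(m)\le3\epsilon$, and

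$$\frac{3\epsilon/\sqrt n+e^{-a_n\sqrt n}}{\epsilon/(4L)}\le\frac{12L}{\sqrt n}+\frac{4L\,2^{J'}e^{-a_n\sqrt n}}{\epsilon^*}\to0.$$

*(d)* Let $1\le L\le\epsilon^*n$, $\epsilon=L/n$ and $\theta=1/2$. Each cell has probability $1/(2n)$, so the expected number of sample points in the cells is $L/2$. By Markov's inequality, $R\ge L/4$ with probability at least $1/3$. By (10), the error is at least $\sqrt{L/8}/(8n)$ with probability at least $1/90$.

For the first assertion take $L=\lfloor n\epsilon_n/3\rfloor$ and the list $\{u\}$. For the second take $L=\lfloor\log_2M_n\rfloor$ and the list of all $m_\omega$. □
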